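# Learning from a state-preparation unitary with little quantum memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Gong asked whether a circuit that prepares an unknown state allows exponential learning speedups with very little quantum memory. We answer this question for query complexity. The learner has controlled access to a unitary $U$ that prepares an arbitrary $(n+m)$-qubit purification of an $n$-qubit state $\rho$. It also has $k$ ancilla qubits and unlimited classical memory.

For some nonlinear properties the answer is yes. Suppose $\rho$ has a constant spectral gap and its principal component has constant overlap with a known state. Then one ancilla and $O(1)$ queries suffice to estimate an observable of that component to constant error. For $m\ge n$, a learner that receives copies, even of the whole purification, needs $\Omega(2^{(n-k)/3})$ of them.

For linear properties the answer is no, even with access to $U^\dagger$. For $m\ge 2n$ and any $M$ observables, every $T$-query protocol that estimates them on all states can be replaced by $\mathrm{poly}(T,2^k,n,\log M)$ adaptive single-copy measurements, at the same accuracy. For $m\ge4n$, estimating all Pauli observables takes $\Omega(2^{(n-k)/2})$ queries, and purity testing takes $\Omega(2^{(n-k)/6})$.

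## 1 Introduction

Several basic properties of an $n$-qubit state are easy to learn with a quantum memory and exponentially hard to learn without one. The standard examples are Pauli expectation values, purity, and observables of the principal component [2, 3]. The efficient protocols store a whole copy of the state. For Pauli observables this is unavoidable: with $k$ qubits of memory, the copy complexity is $2^{n-k}$ up to a factor polynomial in $n$ [4, 5].

Chen and Gong [1] found a different picture for channels. By chaining many uses of a Pauli channel, they estimate its eigenvalues to constant error with $O(\log n)$ ancillas and polynomially many measurements, although the number of queries stays exponential. They asked whether states admit a similar speedup when the learner can run a state-preparation oracle as in [6].

Existing tools do not settle this, for two reasons.

- **(A)** The usual algorithms for nonlinear functions of a mixed state need a second register. This is true of swap tests, density matrix exponentiation and the standard block encoding of $\rho$.
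- **(B)** Lower bounds for copies do not transfer. Simulating queries with copies [14, 15] requires holding the query register while a new copy arrives. That much memory already makes the tasks above easy.

We study the question with every query counted:

> *Which properties of a state become exponentially easier to learn when one has its preparation unitary but almost no additional qubits?*

Throughout, $U$ acts on $n+m$ qubits and prepares a purification of $\rho$. A protocol must work for every such $U$. Our first result is that one ancilla can replace the second register in (A) for a natural class of quantities.

**Theorem 1 (Informal, see Theorems 4 and 5).** *With one ancilla and $O(r/\epsilon^2)$ controlled queries to $U$, one can estimate $\langle0|O_r\rho O_{r-1}\cdots\rho O_0|0\rangle$ to error $\epsilon$, for any known unitaries $O_j$. Hence $O(1)$ queries solve principal component estimation when the gap, the error and the overlap with a known guiding state are constants. For $m\ge n$, the same task needs $\Omega(2^{(n-k)/3})$ copies of the purification with $k$ qubits of memory.*

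Our second result is that no such speedup exists for shadow tomography, whatever the observables are.

**Theorem 2 (Informal, see Theorem 6).** *Let $m\ge2n$. Suppose $M$ observables can be estimated on all states with $k$ ancillas and $T$ controlled queries to $U$ and $U^\dagger$. Then they can be estimated to the same accuracy with $\mathrm{poly}(T,2^k,n,\log M)$ adaptive single-copy measurements.*

For the two best-known tasks we determine the memory threshold.

**Theorem 3 (Informal, see Theorems 7 and 8).** *Let $m\ge4n$. With $k$ ancillas and controlled access to $U$ and $U^\dagger$, estimating all Pauli observables to error $1/3$ takes $\Omega(2^{(n-k)/2})$ queries. Purity testing takes $\Omega(2^{(n-k)/6})$ queries.*

Polynomial query complexity for either task thus needs $n-O(\log n)$ ancillas, and $n$ ancillas suffice [4]. In particular, $\langle0|\rho^2|0\rangle$ can be estimated efficiently with one ancilla, while $\operatorname{Tr}\rho^2$ needs almost $n$.

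### 1.1 Related works

| Task | Copies, $k$ qubits of memory | Preparation unitary, $k$ ancillas |
|---|---|---|
| Guided principal component | $\Omega(2^{(n-k)/3})$ [\*] | $O(1)$ with $k=1$ [\*] |
| All Pauli observables | $\tilde\Theta(2^{n-k})$ [4, 5] | $\Omega(2^{(n-k)/2})$ [\*] |
| Purity testing | $\Theta(\min\{2^{n-k},2^{n/2}\})$ for two-copy protocols [4] | $\Omega(2^{(n-k)/6})$ [\*] |

*Table 1. Bounds at constant error. Asterisks mark results of this work, under the conditions on $m$ stated above.*

**Small memories.** Recent lower bounds allow the memory to stay coherent throughout the protocol [5, 7], but they concern copies. Wang et al. [8] reduced the number of ancillas in [1] to a constant. Du, Ma, Vedral and Sun [9] obtained an exponential advantage from one extra qubit in observing an unknown unitary evolution. Our tasks depend only on the prepared mixed state.

**Nonlinear estimation.** Our protocol is an interferometric test in the style of Ekert et al. [10]. Its closest relative is the reset-based method of Yirka and Subaşı [11], which still uses an extra $n$-qubit register. Storing a vector in an off-diagonal block of a density matrix appears in [26], and the ratio estimator is that of virtual distillation [12].

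The ordinary Hadamard test compares two pure states using one ancilla, provided both are prepared without garbage. Copies of a purification can help when the purifying register is small [13]. Our protocol allows arbitrary garbage, and its advantage persists against copies of the purification.

**Space-bounded queries.** Query lower bounds with bounded workspace have been proved for other problems [17, 18, 19]. We know of no earlier memory–query lower bound for the tasks of Theorem 3 that permits inverse queries.

### 1.2 Outlook

We do not claim that our exponents are optimal. For Pauli observables, the answer lies between $2^{(n-k)/2}$ and $\tilde O(2^{n-k})$. The simulation in Theorem 2 has a large polynomial overhead and is not computationally efficient.

The cases $m=n$ of Theorems 2 and 3 remain open, as does access to the complex conjugate of $U$. We also do not know whether control of $U$ is necessary in Theorem 1.

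### 1.3 Roadmap

Section 2 describes the ideas and Section 3 fixes the models. Section 4 proves Theorem 1. Section 5 gives a normal form for protocols with few ancillas. Sections 6 and 7 use it to prove Theorems 2 and 3.

## 2 Overview of techniques

### 2.1 Two copies in one register

Place a control qubit in superposition. One branch of the register can then hold a fresh copy of the purification, while the other holds what remains of the previous copy. Resetting a subsystem contracts its index between the two branches. We reset the system and the purifier alternately, and refill whichever branch has become empty. Each cycle multiplies a vector by $\rho$. The chain must start and end at known vectors, so it does not produce a trace.

### 2.2 From unitaries to single copies

We let $U$ be the reflection that exchanges $|0\rangle$ with a random purification $\psi$, a choice of oracle used in [16, 17]. With $k$ ancillas, a query differs from the identity by an operator of rank at most $2^k$. In each classical branch, only a few linear functionals of an old copy can therefore feed the preparation of a new one.

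We reveal these functionals as they are needed. This is a Gaussian form of lazy sampling, in the spirit of [20, 21]. Up to a small error, the learner's state is always an affine function of the unrevealed part of $\psi$.

Its second moments split into jumps and deterministic evolution, as in quantum trajectories [22]. The state $\rho$ enters in two ways: each jump consumes one copy, and each query depends on some expectation values. We show that single-copy measurements detect a change in either. A minimax argument and online learning [23] then give Theorem 2. Direct estimates of the same two effects give Theorem 3.

## 3 Preliminaries

Write $d=2^n$ and $K=2^k$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$. For a random vector, $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. Implied constants are absolute unless stated otherwise.

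### 3.1 Problem description

Registers $A$ and $B$ have $n$ and $m$ qubits, and $e=|0^{n+m}\rangle$. A unitary $U$ on $A\otimes B$ *prepares* $\rho$ if $\operatorname{Tr}_B(Uee^\dagger U^\dagger)=\rho$.

A **$k$-ancilla protocol** acts on $\mathcal H=A\otimes B\otimes\mathbb C^K$. A query applies
$$U^{\pm1}\otimes\Theta+I\otimes(I-\Theta),$$
where $\Theta$ is a projector on the ancillas. Between queries, the protocol applies arbitrary instruments on $\mathcal H$ with finitely many outcomes. These include measurements and resets. All choices may depend on all earlier outcomes. The protocol must succeed with probability at least $2/3$ for every $U$ that prepares a valid input.

A **copy protocol with $k$ qubits of memory** receives copies one at a time. It applies an adaptively chosen instrument to the current copy and its memory, and then retains at most $k$ qubits. The case $k=0$ is adaptive single-copy measurement. Classical memory is unlimited in both models.

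**Problem 1 (Guided principal component estimation).** The two largest eigenvalues of $\rho$ differ by at least $\Gamma>0$. Its top eigenvector $\phi$ satisfies $|\langle v,\phi\rangle|^2\ge\mu>0$ for a known unit vector $v$. Given a Hermitian $O$ with $\|O\|\le1$, estimate $\langle\phi,O\phi\rangle$ to error $\epsilon$.

**Problem 2 (Shadow tomography).** Given Hermitian $O_1,\dots,O_M$, estimate every $\operatorname{Tr}(O_i\rho)$ to error $\epsilon$. There is no promise on $\rho$.

**Problem 3 (Purity testing).** Decide whether $\rho$ is pure or equal to $I/d$.

### 3.2 Probability theory

We use Gaussian hypercontractivity [25]. If $X$ is a polynomial of degree at most $r$ in Gaussian variables and $q\ge2$, then
$$\|X\|_{L^q}\le(q-1)^{r/2}\|X\|_{L^2}.\tag{1}$$
The vector-valued case follows from the scalar case by Minkowski's inequality.

**Lemma 1.** *Let $\alpha$ be a Haar-random unit vector in $\mathbb C^N$.*

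1. *Every linear map $X$ satisfies $\|X\alpha\|_{L^2}=\|X\|_F/\sqrt N$ and $\|X\alpha\|_{L^4}\le2^{1/4}\|X\|_F/\sqrt N$. If $X$ is square, then $\operatorname{Var}(\alpha^\dagger X\alpha)\le\|X\|_F^2/N^2$.*
2. *Let $C$ have rank at most $K<N$, and let $\alpha'$ be the normalized projection of $\alpha$ onto $\ker C$. Then $\alpha'$ is independent of $C\alpha$, and*
$$\mathbb E[C\alpha\alpha^\dagger\mid\alpha']=C/N,\qquad\|\alpha-\alpha'\|_{L^4}=O(\sqrt{K/N}).$$

*Proof.* Part 1 follows from $\mathbb E(\alpha\alpha^\dagger)^{\otimes2}=(I+\mathrm{SWAP})/(N(N+1))$.

For part 2, write $\alpha=a+\sqrt{1-\|a\|^2}\,\alpha'$ with $a\perp\ker C$. By unitary invariance, $a$ is independent of $\alpha'$ and has a uniformly random global phase. This gives the independence and the conditional expectation. Finally, $\|\alpha-\alpha'\|^2\le2\|a\|^2$, and part 1 bounds $\|a\|_{L^4}$. ∎

### 3.3 Basic results on single-copy measurements

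Fix a state $\sigma$ and a distribution $\pi$ over states $\rho$. Put $\Delta=\rho-\sigma$ and
$$\delta=\delta(\pi,\sigma)=\sup_{\mathcal M}\ \mathbb E_{\rho\sim\pi}\,\mathrm{TV}(\mathcal M(\rho),\mathcal M(\sigma)),$$
where $\mathcal M$ ranges over finite POVMs on one copy. If $E_i\succeq0$ and $\sum_iE_i\preceq I$, then
$$\mathbb E\sum_i|\operatorname{Tr}E_i\Delta|\le2\delta.\tag{2}$$
The fourth-moment method [24] extends this to off-diagonal blocks.

**Lemma 2.** *Let $S_i:A\to\mathcal G\otimes\mathcal X$ and $S_i':A\to\mathcal G\otimes\mathcal X'$ be finitely many maps that do not depend on $\rho$. Suppose $\sum_iS_i^\dagger S_i\preceq I$ and $\sum_iS_i'^\dagger S_i'\preceq I$. Then*
$$\mathbb E\sum_i\|\operatorname{Tr}_{\mathcal G}(S_i\Delta S_i'^\dagger)\|_F\le8\delta.$$

*Proof.* Let $X_i=\operatorname{Tr}_{\mathcal G}(S_i\Delta S_i'^\dagger)$. Let $z\in\mathcal X$ and $z'\in\mathcal X'$ have independent entries, uniform over the fourth roots of unity. Set
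$$N=(I\otimes z^\dagger)S_i+(I\otimes z'^\dagger)S_i'.$$
The operators $\frac12\Pr(z,z')N^\dagger N$, indexed by $(i,z,z')$, sum to at most $I$.

We have $\operatorname{Tr}(N\Delta N^\dagger)=c+2\operatorname{Re}\zeta$, where $\zeta=z^\dagger X_iz'$ and $c$ does not depend on the global phase of $z$. The absolute value of this trace, averaged over the four global phases, is at least $|\zeta|$.

Over $z$ and $z'$, we have $\mathbb E|\zeta|^2=\|X_i\|_F^2$ and $\mathbb E|\zeta|^4\le4\|X_i\|_F^4$. Hölder's inequality gives $\mathbb E|\zeta|\ge\|X_i\|_F/2$. Now apply (2). ∎

### 3.4 Tree representation

Refine every instrument so that each outcome has one Kraus operator. A $k$-ancilla protocol is then a tree, with a unit vector $x_0$ at the root. At an internal node $v$, it makes a query controlled by $\Theta_v$. It then applies an instrument whose Kraus operators $L_{v'}$ are indexed by the children $v'$ of $v$. The output is a function of the leaf.

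We pad the protocol by two steps.

- A first query with $\Theta=0$ accommodates the initial instrument.
- At the end of the last instrument, we measure all qubits and reset them to $e\otimes|0\rangle$. We then make one more query with $\Theta=I$, followed by the identity instrument.

In the proofs, $T$ denotes the depth of the padded tree. This affects only constants.

We write $|v|$ for the depth of $v$, $\hat v$ for its parent, and $s\prec v$ if $s$ is a proper ancestor of $v$. The product of the Kraus operators from $s$ down to $v$, with the queries omitted, is $L_{vs}$.

## 4 An exponential speedup using one ancilla

### 4.1 The algorithm

**Theorem 4.** *For every $m$, the following hold with one ancilla and no inverse queries.*

1. *For known unitaries $O_0,\dots,O_r$, the number $\langle0^n|O_r\rho O_{r-1}\cdots\rho O_0|0^n\rangle$ can be estimated to error $\epsilon$ with $O(r/\epsilon^2)$ queries.*
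2. *For fixed $\Gamma$, Problem 1 can be solved with $\mathrm{poly}(1/\mu,1/\epsilon)$ queries.*

> **Algorithm 1.** Start in $e\otimes|+\rangle$. Apply $O_0$ to $A$ if the ancilla is $0$. For $j=1,\dots,r$:
>
> 1. Apply $U$ if the ancilla is $1$.
> 2. Reset $A$ to $|0^n\rangle$.
> 3. Apply $U$ if the ancilla is $0$.
> 4. Reset $B$ to $|0^m\rangle$.
> 5. Apply $O_j$ to $A$ if the ancilla is $0$.
>
> Finally, measure the ancilla in the $X$ or $Y$ basis.

All conditional operations are coherently controlled. The resets are unconditional.

*Proof.* Let $\Xi$ be twice the $|0\rangle\langle1|$ block of the density matrix with respect to the ancilla. A unitary applied in branch $0$ multiplies $\Xi$ on the left. A unitary applied in branch $1$ multiplies it on the right by the adjoint.

Let $\psi=Ue$. Suppose an iteration starts with $\Xi=(u\otimes|0^m\rangle)e^\dagger$, and put $\chi=(u^\dagger\otimes I)\psi$. Steps 1 to 4 produce, in order,
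$$(u\otimes|0^m\rangle)\psi^\dagger,\qquad e\,(|0^n\rangle\otimes\chi)^\dagger,\qquad\psi\,(|0^n\rangle\otimes\chi)^\dagger,\qquad(u'\otimes|0^m\rangle)e^\dagger,$$
where $u'=(I\otimes\chi^\dagger)\psi$. In coordinates,
$$u'_i=\sum_{j,b}\psi_{ib}\overline{\psi_{jb}}\,u_j=(\rho u)_i.$$
By induction, the final value of $\operatorname{Tr}\Xi$ is the desired number. The two measurements give unbiased $\pm1$ estimates of its real and imaginary parts, up to a known sign. This proves part 1.

For part 2, the ratio of the two largest eigenvalues is at most $1-\Gamma$. Hence
$$\left|\frac{\langle v,\rho^jO\rho^jv\rangle}{\langle v,\rho^{2j}v\rangle}-\langle\phi,O\phi\rangle\right|\le\frac{2(1-\Gamma)^j}{\sqrt\mu}.$$
Take $j=\lceil\Gamma^{-1}\ln(4/(\epsilon\sqrt\mu))\rceil$. The denominator is at least $\mu\Gamma^{2j}$, which for fixed $\Gamma$ is inverse polynomial in $1/(\mu\epsilon)$.

The operator $O$ is the average of the unitaries $O\pm i\sqrt{I-O^2}$. Part 1 therefore lets us estimate the numerator and denominator to error $\epsilon\mu\Gamma^{2j}/8$, which suffices. ∎

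### 4.2 Lower bound for copies

**Theorem 5.** *Let $m\ge n$. Consider Problem 1 with $\Gamma=1/3$, $\mu=1/2$, $\epsilon=1/4$, $v=|0^n\rangle$ and $O=Z_1$. A copy protocol with $k$ qubits of memory needs $\Omega(2^{(n-k)/3})$ copies, even if it receives copies of an $(n+m)$-qubit purification.*

**Lemma 3.** *For $t\le T$, let $\varphi_t(\alpha)=w_t+V_t\alpha$ be a unit vector for all unit $\alpha\in\mathbb C^N$, where $\|V_t\|\le1$. Let $\alpha,\alpha_1,\dots,\alpha_T$ be independent and Haar-random. A copy protocol with $k$ qubits of memory distinguishes the streams $(\varphi_t(\alpha))_t$ and $(\varphi_t(\alpha_t))_t$ with advantage $O(T^{3/2}\sqrt{K/N})$.*

*Proof.* Assume $K<N$. Replace $\alpha$ by $\alpha_t$ one position at a time, starting from the first. When position $t$ is replaced, the earlier history and the memory are independent of $\alpha$. Condition on the history and on a pure memory state.

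The instrument then has Kraus operators $Z_h$ from the copy to $\mathbb C^K$, with $\sum_hZ_h^\dagger Z_h=I$. Let $F_h(\alpha)$ be the acceptance operator on the memory for the remaining steps. The trace distance between product pure states gives
$$\|F_h(\alpha)-F_h(\alpha')\|\le\sqrt T\|\alpha-\alpha'\|.$$
With $y_h=Z_h\varphi_t(\alpha)$, the change in acceptance probability is
$$\sum_h\mathbb E\operatorname{Tr}\big[F_h(\alpha)\,(y_hy_h^\dagger-\mathbb E\,y_hy_h^\dagger)\big].$$

Define $\alpha'$ by Lemma 1 with $C=Z_hV_t$. It is independent of $y_h$, so the summand vanishes when $F_h(\alpha)$ is replaced by $F_h(\alpha')$. By Cauchy–Schwarz and Lemma 1, this replacement costs $O(\sqrt{TK/N})\,\mathbb E\|y_h\|^2$. Sum over $h$ and $t$. ∎

*Proof of Theorem 5.* We may assume that $n$ is large. Consider
$$\psi=\sqrt{2/3}\,|0^n\rangle\otimes\chi+\sqrt{1/3}\,|1\rangle\otimes\alpha\otimes\chi',$$
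where $\alpha$ and $\chi$ are independent and Haar-random on $n-1$ and $m$ qubits. Either $\chi'=\chi$, or $\chi'$ is an independent Haar-random vector.

Put $c=|\langle\chi,\chi'\rangle|$. The reduced state is supported on two dimensions. Its gap is $\frac13\sqrt{1+8c^2}$, and its top eigenvector has $\langle Z_1\rangle=(1+8c^2)^{-1/2}$. The squared overlap with $|0^n\rangle$ is at least $2/3$, so the promise always holds.

The value to be estimated is $1/3$ in the first case. In the second case it exceeds $0.9$ with probability $1-O(2^{-m})$. A successful protocol therefore distinguishes the two cases with constant advantage.

Apply Lemma 3 to $\alpha$, then to $\chi$, and in the second case also to $\chi'$. Each time, condition on the other vectors. Both streams become independent copies of
$$\Big(\tfrac23|0^n\rangle\langle0^n|+\tfrac13|1\rangle\langle1|\otimes\tfrac{I}{2^{n-1}}\Big)\otimes\tfrac I{2^m}.$$
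Hence $T^{3/2}\sqrt{K/d}=\Omega(1)$. ∎

## 5 A normal form for protocols with bounded quantum memory

Fix a $k$-ancilla protocol. Let $B'\subset B$ be the orthogonal complement of $|0^m\rangle$, and set
$$D=\dim B'=2^m-1,\qquad\mathcal V=A\otimes B',\qquad\eta=KT^{5/2}\sqrt{d/D}.$$

### 5.1 The hard unitaries

Assume $D\ge d$, and identify $\mathcal V$ with the $d\times D$ matrices. Let $G$ have independent standard complex Gaussian entries, and define
$$g=\sqrt\rho\,G/\sqrt D,\qquad\psi=\sqrt\rho\,(GG^\dagger)^{-1/2}G.$$
The vector $g$ is Gaussian with covariance $\Sigma_\rho=\rho\otimes I/D$. The vector $\psi$ is an exact purification of $\rho$, and it is orthogonal to $e$.

Thus $U=I-(e-\psi)(e-\psi)^\dagger$ prepares $\rho$ and is its own inverse. The query at $v$ is
$$Q_v(\psi)=I-(e-\psi)(e-\psi)^\dagger\otimes\Theta_v.$$

Let $p_\rho$ be the distribution of the leaf, averaged over $G$. Fix a function $f$ from leaves to $[0,1]$, and write $p_\rho(f)$ for its expectation. Define $\hat F_u^\rho$ so that $\langle x,\hat F_u^\rho x\rangle$ is the expectation of $f$ when the protocol starts at node $u$ in the state $x$.

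If we use the same $G$ for two states, their purifications are at distance $\|\sqrt\rho-\sqrt\sigma\|_F$. Replacing one query at a time gives
$$\|\hat F_u^\rho-\hat F_u^\sigma\|=O(T)\,\|\sqrt\rho-\sqrt\sigma\|_F.\tag{3}$$

For the rest of this section, assume $\eta\le1/2$.

### 5.2 An affine process

**Revealed subspaces.** We assign a subspace $B_v\subseteq B'$ to every node. Let $\Pi_v$ project onto $A\otimes B_v$, and let $\bar\Pi_v=I_{\mathcal V}-\Pi_v$. Take $B_v=0$ at the root and $B_v=B'$ at the leaves. At every other node, take the smallest $B_v\supseteq B_{\hat v}$ such that
$$(e^\dagger\otimes I)L_{vs}(\bar\Pi_v\otimes I)=0\qquad\text{for all }s\prec v.\tag{4}$$

Each $s$ contributes $K^2$ linear functionals on $\mathcal V$, and each functional involves at most $d$ dimensions of $B'$. So $\dim B_v\le dK^2T^2$ at internal nodes. For these nodes put
$$\kappa_v=1-\dim B_v/D\ge3/4,\qquad J_v=\bar\Pi_v/\sqrt{\kappa_v}.$$
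None of these objects depends on $\rho$.

**The process.** Its state is a pair $(x,Y)$, with $x\in\mathcal H$ and $Y:\mathcal V\to\mathcal H$ linear. The pair represents the vector $x+Yg$. We give pairs the seminorm
$$\|(x,Y)\|_\rho^2=\|x\|^2+\operatorname{Tr}(Y\Sigma_\rho Y^\dagger).$$

For $a\in\mathbb C^K$, write $J_v\otimes a$ for the map $y\mapsto J_vy\otimes a$. We abbreviate $(y^\dagger\otimes I)x$ to $y^\dagger x$. Define $\tau_v^\rho(Y)\in\mathbb C^K$ by
$$\langle c,\tau_v^\rho(Y)\rangle=\operatorname{Tr}[(J_v\otimes c)^\dagger Y\Sigma_\rho].$$
This is linear in $\rho$. A step from $v$ to a child $v'$ has three parts.

1. **Query.** Put $a_v=\Theta_v(e^\dagger x-\tau_v^\rho(Y))$. Replace $(x,Y)$ by $(x-e\otimes a_v,\ Y+J_v\otimes a_v)$.
2. **Instrument.** Replace $(x,Y)$ by $(L_{v'}x,\ L_{v'}Y)$.
3. **Reveal.** Replace $(x,Y)$ by $(x+Y\Pi_{v'}g,\ Y\bar\Pi_{v'})$.

The map $c\mapsto(e\otimes c,-J_v\otimes c)$ is $\sqrt2$ times an isometry. The query step is therefore a reflection for $\|\cdot\|_\rho$, and
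$$\|a_v\|^2\le2\|(x,Y)\|_\rho^2.\tag{5}$$

Start the process at a node $u$ from a pair $(x,0)$. On arrival at $v$, the pair is a polynomial in $\Pi_vg$ of degree at most $|v|$, and
$$Y=\sum_{u\preceq s\prec v}\kappa_s^{-1/2}L_{vs}(\bar\Pi_v\otimes a_s).\tag{6}$$
In particular $Y=Y\bar\Pi_v$, and $e^\dagger Y=0$ by (4).

Let $\Phi_v$ be the vector represented at $v$. Since $\Pi_vg$ and $\bar\Pi_vg$ are independent, $\mathbb E\|\Phi_v\|^2$ is the expected squared seminorm of the pair. Hence $\sum_{|v|=t}\mathbb E\|\Phi_v\|^2=\|x\|^2$ at every depth $t\ge|u|$. Define $0\preceq F_u^\rho\preceq I$ by
$$\langle x,F_u^\rho x\rangle=\sum_{\text{leaves }\ell\succeq u}f(\ell)\,\mathbb E\|\Phi_\ell\|^2.$$

**Lemma 4.** *For all $u$, $\rho$ and $f$, we have $\|F_u^\rho-\hat F_u^\rho\|=O(\eta)$.*

*Proof.* Consider an internal node $v$ with pair $(x,Y)$. Put $\Phi=x+Yg$ and $\tilde g=J_vg$. After the query step, the represented vector is $\Phi'=\Phi-(e-\tilde g)\otimes a_v$. We claim that
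$$\|Q_v(\psi)\Phi-\Phi'\|_{L^2}=O(\eta/T)\,\|\Phi\|_{L^2}.\tag{7}$$

*Replacing $\psi$ by $\tilde g$.* Put $\theta=\|\psi-\tilde g\|$. Since $|\sqrt z-1|\le|z-1|$ for $z\ge0$,
$$\theta\le\|\sqrt\rho\,(GG^\dagger/D-I)\|_F+\|g-\tilde g\|.$$
The two terms are norms of polynomials of degrees two and one. Their second moments are $d/D$ and $2-2\sqrt{\kappa_v}\le2dK^2T^2/D$. By (1), $\|\theta\|_{L^{4T+4}}=O(\eta/T)$.

We have $\|Q_v(\psi)-Q_v(\tilde g)\|\le2\sqrt2\,\theta+\theta^2$. The vector $\Phi$ has degree at most $T$, so (1) gives $\|\Phi\|_{L^{2+2/T}}\le3\|\Phi\|_{L^2}$. Hölder's inequality with exponents $2T+2$ and $2+2/T$ yields
$$\|(Q_v(\psi)-Q_v(\tilde g))\Phi\|_{L^2}=O(\eta/T)\,\|\Phi\|_{L^2}.$$

*Replacing the overlap by its mean.* Because $e^\dagger Y=0$,
$$Q_v(\tilde g)\Phi-\Phi'=(e-\tilde g)\otimes\Theta_v\zeta,\qquad\zeta=\tilde g^\dagger x+\big(\tilde g^\dagger Yg-\tau_v^\rho(Y)\big).$$
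Condition on $\Pi_vg$. The two summands of $\zeta$ are centered and uncorrelated. Using $\operatorname{Var}(g^\dagger Ng)=\|\Sigma_\rho^{1/2}N\Sigma_\rho^{1/2}\|_F^2$ and $\|\Sigma_\rho\|\le1/D$, we get
$$\mathbb E\big[\|\zeta\|^2\mid\Pi_vg\big]\le\frac{\|(x,Y)\|_\rho^2}{\kappa_vD}.$$
Conditionally, $\zeta$ has degree at most two. Cauchy–Schwarz and (1) then give $\|Q_v(\tilde g)\Phi-\Phi'\|_{L^2}=O(D^{-1/2})\|\Phi\|_{L^2}$. This proves (7).

The instrument step is exact, and revealing leaves the represented vector unchanged. The true evolution is an isometry from the direct sum over nodes at one depth to that at the next. By (7), each depth contributes error $O(\eta/T)\|x\|$ in $L^2$. The final vectors thus differ by $O(\eta)\|x\|$, and both have norm $\|x\|$. ∎

### 5.3 Jumps

The **no-jump run** is the process above with the term $Y\Pi_{v'}g$ omitted from every reveal step. It is deterministic, and linear in the starting vector $x$. Write $a_s^\rho(x)$ for its coefficients.

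A **jump** is a pair $o=(v,b)$, where $v$ is not the root and $b$ belongs to a fixed orthonormal basis of $B_v\ominus B_{\hat v}$. We write $o\succ s$ if $v\succ s$, and $F_o=F_v$. For $o\succ s$, define $W_{os}:A\otimes\mathbb C^K\to\mathcal H$ by
$$W_{os}(y\otimes a)=\frac{L_{vs}(y\otimes b\otimes a)}{\sqrt{D\kappa_s}}.$$
For the no-jump run from $(x,0)$ at $u$, set
$$Z_o^\rho(x)=\sum_{u\preceq s\prec v}W_{os}\,(I_A\otimes a_s^\rho(x)).$$
By (6), the term omitted at $v$ has covariance $\sum_bZ_o^\rho(x)\,\rho\,Z_o^\rho(x)^\dagger$.

Give a map $Z:A\to\mathcal H$ the squared seminorm $\operatorname{Tr}(Z\rho Z^\dagger)$. Each step of the no-jump run is then an isometry, from the current pair to the direct sum of the next pairs and the maps $Z_o^\rho$ at those nodes.

**Lemma 5.** *Let $u$ be internal. Suppose $u$ is the root or $x$ lies in the range of $L_u$. Then*
$$\langle x,F_u^\rho x\rangle=\sum_{o\succ u}\operatorname{Tr}\big[Z_o^\rho(x)^\dagger F_o^\rho Z_o^\rho(x)\,\rho\big].$$

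*Proof.* The padding forces the no-jump run to vanish at the leaves. Indeed, at depth $T-1$ both components take values in the span of $e\otimes|0\rangle$. Equation (4) then gives $Y=0$, and the last query sets the first component to zero.

By linearity, $\Phi_\ell$ is a sum over the nodes $u\prec v\preceq\ell$. The term for $v$ is the full process started from the vector omitted at $v$. That vector is linear in $(\Pi_v-\Pi_{\hat v})g$, and its later evolution uses only $\bar\Pi_vg$. The terms are therefore orthogonal in $L^2$. The covariance formula gives the claim. ∎

For internal nodes $s\prec v$, define an operator on $A\otimes\mathbb C^K$ by
$$H_{vs}=\frac{\operatorname{Tr}_B\big[(\bar\Pi_v\otimes I)L_{vs}(\bar\Pi_v\otimes I)\big]}{D\sqrt{\kappa_v\kappa_s}}.$$
For $Y$ as in (6),
$$\tau_v^\rho(Y)=\sum_{u\preceq s\prec v}\operatorname{Tr}_A[H_{vs}(\rho\otimes I)]\,a_s.\tag{8}$$

**Lemma 6.** *For every internal $s$ and every $t$ with $|s|<t<T$,*
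$$\sum_{o\succ s}W_{os}^\dagger W_{os}=I,\qquad\sum_{v\succ s,\ |v|=t}H_{vs}^\dagger H_{vs}\preceq I.$$

*Proof.* Fix $y\in A\otimes\mathbb C^K$. Sums over $b$ below range over an orthonormal basis of the indicated subspace of $B'$.

Induct upward from the leaves, using completeness of the instruments. The jumps at or below $v$ contribute $\sum_{b\in B_{\hat v}^\perp}\|L_{vs}(y\otimes b)\|^2/(D\kappa_s)$ to $\sum_o\|W_{os}y\|^2$. Summing over the children $v$ of $s$ gives $\|y\|^2$, since $\dim B_s^\perp=D\kappa_s$.

For the second claim, Cauchy–Schwarz over the $D\kappa_v$ terms of the partial trace gives
$$\|H_{vs}y\|^2\le\frac1{D\kappa_s}\sum_{b\in B_s^\perp}\|L_{vs}(y\otimes b)\|^2.$$
Sum over $v$. ∎

### 5.4 Comparing two states

Fix a reference state $\sigma$. We build a finite forest of **entries** $z=(u,Z)$, where $u$ is a node and $Z:A\to\mathcal H$ is linear.

- The initial entries are $(\text{root},\,x_0\langle i|)$ for $i\le d$.
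- If $u$ is internal, the children of $(u,Z)$ are the pairs $\big(v,\,Z_o^\sigma(Z\sqrt\sigma|i\rangle)\big)$, for $o=(v,b)\succ u$ and $i\le d$.

Call an entry internal if its node is. Give $z$ the mass $\operatorname{Tr}(Z\sigma Z^\dagger)$. The initial masses sum to one. By Lemma 5 with $f=1$, the mass of an internal entry equals the total mass of its children. The masses thus describe a random chain of entries whose depth increases from $0$ to $T$.

For $z=(u,Z)$ and an internal node $s\succeq u$, define $C_{zs}:A\to\mathbb C^K$ by $C_{zs}y=a_s^\sigma(Zy)$. The entries and the maps $C_{zs}$ depend only on $\sigma$ and the protocol.

**Lemma 7.** *For every $t<T$,*
$$\text{(a) }\sum_{z,\,|s|=t}\operatorname{Tr}(C_{zs}\sigma C_{zs}^\dagger)\le2,\qquad\text{(b) }\sum_zZ^\dagger Z\preceq3T^2I,\qquad\text{(c) }\sum_{z,\,|s|=t}C_{zs}^\dagger C_{zs}\preceq6T^2I.$$

*Proof.* The random chain passes exactly once from depth at most $t$ to depth greater than $t$. So the no-jump runs that generate the entries have total squared $\sigma$-seminorm one at depth $t$. Now (5) gives (a).

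By Cauchy–Schwarz and Lemma 6,
$$\sum_oZ_o^\sigma(x)^\dagger Z_o^\sigma(x)\preceq T\sum_s\|a_s^\sigma(x)\|^2\,I.$$
By (a), the noninitial entries contribute at most $2T^2I$ to (b). The initial entries contribute $I$.

Finally, (5) gives $\sum_{|s|=t}C_{zs}^\dagger C_{zs}\preceq2Z^\dagger Z$, so (c) follows from (b). ∎

Now let $\rho=\sigma+\Delta$ be any state. For each internal entry $z=(u,Z)$ and each $o=(v,b)\succ u$, define
$$X_{zo}=\sum_{u\preceq s\prec v}W_{os}(I_A\otimes C_{zs}):A\otimes A\to\mathcal H.$$
Also put $R_{vs}=\operatorname{Tr}_A[H_{vs}(\Delta\otimes I)]$.

**Lemma 8 (Comparison).** *For every $f$ with values in $[0,1]$,*
$$p_\rho(f)-p_\sigma(f)=\mathcal E_0+\mathcal E_1+O(T\beta+\beta^2+\eta),$$
*where*
$$\mathcal E_0=\sum_{z=(\ell,Z),\ \ell\text{ a leaf}}f(\ell)\operatorname{Tr}(Z\Delta Z^\dagger),\qquad\mathcal E_1=\sum_{z,o}\operatorname{Tr}\big[X_{zo}^\dagger F_o^\rho X_{zo}(\rho\otimes\Delta)\big],$$
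$$\beta=\sum_{t<T}\Bigg(\sum_{z=(u,Z)}\ \sum_{v\succ u,\,|v|=t}\Big\|\sum_{u\preceq s\prec v}R_{vs}C_{zs}\sqrt\rho\,\Big\|_F^2\Bigg)^{1/2}.$$

*Proof.* Give $z=(u,Z)$ the value $\operatorname{Tr}(Z^\dagger F_u^\rho Z\rho)$. By Lemma 4, the initial entries have total value $p_\rho(f)+O(\eta)$. By Lemmas 4 and 5 applied to $\sigma$, the entries at leaves have total value $p_\sigma(f)+\mathcal E_0+O(\eta)$. The difference between these totals is the sum, over internal entries, of the value of the entry minus the total value of its children.

The children of $z$ have total value
$$\sum_o\operatorname{Tr}[X_{zo}^\dagger F_o^\rho X_{zo}(\rho\otimes\sigma)].$$
Let $X_{zo}^\rho$ be defined like $X_{zo}$, with $a_s^\rho$ in place of $a_s^\sigma$. By Lemma 5, the value of $z$ is
$$\sum_o\operatorname{Tr}[(X_{zo}^\rho)^\dagger F_o^\rho X_{zo}^\rho(\rho\otimes\rho)].$$
Changing $\rho\otimes\sigma$ to $\rho\otimes\rho$ in the first expression accounts for $\mathcal E_1$. It remains to change $X_{zo}$ to $X_{zo}^\rho$.

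Consider the no-jump runs started from all the vectors $Z\sqrt\rho|i\rangle$. Interpolate by using $\tau^\sigma$ before depth $t$ and $\tau^\rho$ from depth $t$ on. Consecutive hybrids differ at each node $v$ of depth $t$ by a pair of seminorm at most $\sqrt2\|\tau_v^\Delta(Y)\|$, where $Y$ comes from the $\sigma$-run. The later evolution is an isometry for $\|\cdot\|_\rho$. By (8),
$$\Big(\sum_{z,o}\|(X_{zo}^\rho-X_{zo})(\sqrt\rho\otimes\sqrt\rho)\|_F^2\Big)^{1/2}\le\sqrt2\,\beta.$$
Moreover, $\sum_{z,o}\|X_{zo}^\rho(\sqrt\rho\otimes\sqrt\rho)\|_F^2\le\sum_z\operatorname{Tr}(Z\rho Z^\dagger)\le3T^2$. Since $\|F_o^\rho\|\le1$, the change is $O(T\beta+\beta^2)$. ∎

We record two expansions for later use. Let $s\preceq s'$ be internal nodes with depths $t\le t'$, and set
$$N_{s's}=\sum_{o\succ s'}\operatorname{Tr}_A\big[W_{os'}^\dagger F_o^\rho W_{os}(\rho\otimes I)\big],\qquad\mathcal E_1^{tt'}=\sum_{z,s,s'}\operatorname{Tr}\big[N_{s's}C_{zs}\Delta C_{zs'}^\dagger\big],$$
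where the last sum is over pairs at these depths. Then
$$\mathcal E_1=\sum_t\mathcal E_1^{tt}+2\operatorname{Re}\sum_{t<t'}\mathcal E_1^{tt'}.\tag{9}$$

For $|s|=t<t'<T$, let $\mathbf H_s$ and $\mathbf R_s$ be the block columns of the $H_{vs}$ and $R_{vs}$ over $|v|=t'$. Lemma 6 gives $\|\mathbf H_s\|\le1$, and hence $\|\mathbf R_s\|\le\|\Delta\|_1\le2$. By the triangle inequality and Cauchy–Schwarz,
$$\beta^2\le T^2\sum_{t<t'}\gamma_{tt'},\qquad\gamma_{tt'}=\sum_{z,\,|s|=t}\|\mathbf R_sC_{zs}\sqrt\rho\|_F^2.\tag{10}$$

## 6 Simulating shadow tomography with single-copy measurements

**Theorem 6.** *Let $m\ge2n$, and suppose a $k$-ancilla protocol solves an instance of Problem 2 with $T\ge1$ queries. Then adaptive single-copy measurements solve the same instance with*
$$O\big(n\,(2^kT^8)^4\log(2^{k+1}nMT)\big)$$
*copies of $\rho$.*

### 6.1 Transferring distinguishability

**Lemma 9.** *There is an absolute constant $c>0$ with the following property. If $m\ge2n$ and $\mathbb E_{\rho\sim\pi}\mathrm{TV}(p_\rho,p_\sigma)\ge1/6$, then $\delta(\pi,\sigma)\ge c/(KT^8)$.*

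*Proof.* Let $\eta_0\le1/2$ be a sufficiently small absolute constant.

Suppose first that $\eta>\eta_0$. Since $D\ge d^2/2$, we have $d=O(K^2T^5)$. Lemma 2 gives $\mathbb E\|\Delta\|_1\le\sqrt d\,\mathbb E\|\Delta\|_F\le8\sqrt d\,\delta$. Combine (3) with the Powers–Størmer inequality $\|\sqrt\rho-\sqrt\sigma\|_F^2\le\|\Delta\|_1$. This gives
$$1/6=O(Td^{1/4}\sqrt\delta)=O(T^4\sqrt{K\delta}),$$
as required.

Now suppose $\eta\le\eta_0$. For each $\rho$, apply Lemma 8 with a function $f$ that attains the total variation distance. All the bounds below are uniform in $f$.

*The term $\mathcal E_0$.* By (2) and Lemma 7(b), $\mathbb E|\mathcal E_0|=O(T^2\delta)$.

*The term $\mathcal E_1$.* Fix $t\le t'$, and define
$$E_{s's}=\frac1K\operatorname{Tr}_{\mathbb C^K}\sum_{o\succ s'}W_{os}^\dagger W_{os},\qquad q^\rho_{s's}=\operatorname{Tr}(E_{s's}\rho).$$
For each $s$, Lemma 6 gives $\sum_{s'}E_{s's}\preceq I$. Cauchy–Schwarz, with Lemma 6 applied at $s'$, gives
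$$\|N_{s's}a\|^2\le\sum_{o\succ s'}\operatorname{Tr}[W_{os}^\dagger W_{os}(\rho\otimes aa^\dagger)].$$
So $\|N_{s's}\|_F^2\le Kq_{s's}^\rho$, and
$$|\mathcal E_1^{tt'}|\le\sqrt K\sum_{z,s,s'}\Big(\sqrt{q_{s's}^\sigma}+\sqrt{|q_{s's}^\Delta|}\Big)\,\|C_{zs}\Delta C_{zs'}^\dagger\|_F.$$

For the part containing $q^\sigma$, apply Lemma 2 to the maps $\sqrt{q_{s's}^\sigma}\,C_{zs}$ and $C_{zs'}$, each divided by $\sqrt6\,T$. Lemma 7(c) verifies its hypotheses. This part of the sum has expectation $O(T^2\delta)$.

For the other part, put
$$c_{zs}=\operatorname{Tr}[C_{zs}(\rho+\sigma)C_{zs}^\dagger],\qquad\theta_s=\sum_{s'}|q_{s's}^\Delta|.$$
We have $\|C_{zs}\Delta C_{zs'}^\dagger\|_F\le\sqrt{c_{zs}c_{zs'}}$ and $\sum_{z,s'}c_{zs'}\le12T^2$. By Cauchy–Schwarz, this part is $O(T)\,(\sum_{z,s}c_{zs}\theta_s)^{1/2}$.

Now $\theta_s\le2$, and $\mathbb E\theta_s\le2\delta$ by (2). Writing $\rho+\sigma=2\sigma+\Delta$ and using (2) and Lemma 7,
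$$\mathbb E\sum_{z,s}c_{zs}\theta_s\le4\delta\sum_{z,s}\operatorname{Tr}(C_{zs}\sigma C_{zs}^\dagger)+2\,\mathbb E\sum_{z,s}|\operatorname{Tr}(C_{zs}\Delta C_{zs}^\dagger)|=O(T^2\delta).$$
Thus $\mathbb E|\mathcal E_1^{tt'}|=O(T^2\sqrt{K\delta})$. By (9), $\mathbb E|\mathcal E_1|=O(T^4\sqrt{K\delta})$.

*The term $\beta$.* Fix a unit vector $a\in\mathbb C^K$. Apply Lemma 2 with $\mathcal G=A$, $S=\mathbf H_s(I\otimes a)$ and $S'=I$. It gives $\mathbb E\|\mathbf R_sa\|\le8\delta$, and so $\mathbb E\|\mathbf R_sa\|^2\le16\delta$. Also,
$$\|\mathbf R_sC_{zs}\sqrt\rho\|_F^2\le\|\mathbf R_sC_{zs}\sqrt\sigma\|_F^2+4\sqrt K\,\|C_{zs}\Delta C_{zs}^\dagger\|_F.$$
Sum the first term using Lemma 7(a), and the second using Lemmas 2 and 7(c). We obtain $\mathbb E\gamma_{tt'}=O(T^2\sqrt K\,\delta)$. By (10), $\mathbb E\beta^2=O(T^6\sqrt K\,\delta)$.

Altogether, $1/6=O(\lambda+\lambda^2+\eta_0)$ with $\lambda=T^4\sqrt{K\delta}$. For small $\eta_0$, this forces $\lambda=\Omega(1)$. ∎

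### 6.2 Proof of Theorem 6

We use the online learning scheme of [23], which also underlies the protocol in [1]. The main step is to construct a single-copy test for a given hypothesis $\sigma$. Put $\theta=c/(6KT^8)$.

**Testing a hypothesis.** Let $y_i$ be a median of the protocol's $i$-th output under $p_\sigma$. It can be computed without any copies. Define $2M$ convex sets
$$\mathcal C_{i,\pm}=\{\rho:\ \pm(\operatorname{Tr}(O_i\rho)-y_i)>\epsilon\}.$$
If $\rho\in\mathcal C_{i,+}$, the $i$-th output exceeds $y_i$ with probability at least $2/3$ under $p_\rho$, and at most $1/2$ under $p_\sigma$. The other sign is symmetric. So $\mathrm{TV}(p_\rho,p_\sigma)\ge1/6$ on the union of these sets.

If the union is empty, $(y_i)$ is a correct answer for every state. Otherwise, choose a finite $\theta$-net inside it, in trace distance. Lemma 9 gives $\delta(\pi,\sigma)\ge6\theta$ for every distribution $\pi$ on the net.

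Choosing a POVM at random and recording the choice averages the total variation distances. By the minimax theorem, some finite POVM $\mathcal M_\sigma$ therefore has $\mathrm{TV}(\mathcal M_\sigma(\rho),\mathcal M_\sigma(\sigma))\ge5\theta$ on the whole net. The distance is then at least $4\theta$ on the union.

Apply the minimax theorem again, to the closure of each nonempty $\mathcal C_{i,\pm}$ and the $[0,1]$-valued functions of the outcome. We obtain operators $0\preceq E_{i,\pm}\preceq I$, all of them post-processings of $\mathcal M_\sigma$, such that
$$\operatorname{Tr}[E_{i,\pm}(\rho-\sigma)]\ge4\theta\qquad\text{for all }\rho\in\mathcal C_{i,\pm}.$$

**The algorithm.** Start from $\sigma=I/d$. In each round, measure copies with $\mathcal M_\sigma$ and estimate all the numbers $\operatorname{Tr}[E_{i,\pm}(\rho-\sigma)]$ to error $\theta$.

- If every estimate is below $2\theta$, then $\rho$ lies in none of the sets. Output $(y_i)$, which is a correct answer.
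- Otherwise we have found an $E$ with $\operatorname{Tr}[E(\rho-\sigma)]\ge\theta$. Replace $\sigma$ by $\sigma'\propto\exp(\log\sigma+\theta E/2)$.

By the Golden–Thompson inequality, an update changes the relative entropy $S(\rho\|\sigma)$ by at most
$$-\tfrac\theta2\operatorname{Tr}(E\rho)+\ln\operatorname{Tr}\big(\sigma\exp(\theta E/2)\big)\le-\theta^2/4.$$
The relative entropy starts at no more than $n\ln2$, so there are $O(n/\theta^2)$ rounds. By Hoeffding's inequality, $O(\theta^{-2}\log(nM/\theta))$ copies per round make all estimates accurate with probability at least $2/3$. ∎

## 7 Lower bounds on query complexity with bounded quantum memory

In this section $\sigma=I/d$ and $m\ge4n$, so $D\ge d^4/2$. We may assume that $d/K$ exceeds a large constant, since otherwise both theorems are trivial.

### 7.1 Pauli observables

**Theorem 7.** *Let $m\ge4n$. A $k$-ancilla protocol needs $\Omega(2^{(n-k)/2})$ queries to distinguish $I/d$ from the states $(I+P)/d$, where $P$ is an unknown nonidentity Pauli operator. The same bound therefore holds for estimating all Pauli observables to error $1/3$.*

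*Proof.* Suppose $T\le\sqrt{d/K}$, so that $\eta=O(d^{-1/4})$. Let $P$ be uniform, and put $\rho=(I+P)/d\preceq2\sigma$. We bound the terms of Lemma 8.

For $\Omega\succeq0$, summing over all $d^2$ Paulis gives
$$\sum_P\operatorname{Tr}(\Omega P\Omega P)=d(\operatorname{Tr}\Omega)^2,\qquad\sum_P(\operatorname{Tr}\Omega P)^2=d\operatorname{Tr}\Omega^2.$$
Hence
$$\mathbb E\|\Omega^{1/2}\Delta\Omega^{1/2}\|_F\le\sqrt{2/d}\,\operatorname{Tr}(\Omega\sigma),\qquad\mathbb E|\operatorname{Tr}\Omega\Delta|\le\sqrt{2/d}\,\operatorname{Tr}(\Omega\sigma).\tag{11}$$
The entries at leaves have total mass one, so $\mathbb E|\mathcal E_0|\le\sqrt{2/d}$.

For $\mathcal E_1$, fix $z=(u,Z)$ and $o=(v,b)$. Let
$$\Omega_{zo}=\operatorname{Tr}_1[X_{zo}^\dagger X_{zo}(\sigma\otimes I)],\qquad\ell_{zo}=|v|-|u|.$$
The operator $\Omega_{zo}$ is supported on the span of the row spaces of $\ell_{zo}$ maps $C_{zs}$. Its rank is therefore at most $K\ell_{zo}$. Since $\rho\preceq2\sigma$,
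$$0\preceq\operatorname{Tr}_1[X_{zo}^\dagger F_o^\rho X_{zo}(\rho\otimes I)]\preceq2\Omega_{zo}.$$
The corresponding summand of $\mathcal E_1$ thus has absolute value at most $2\|\Omega_{zo}^{1/2}\Delta\Omega_{zo}^{1/2}\|_1$. By (11),
$$\mathbb E|\mathcal E_1|\le2\sqrt{2K/d}\,\sum_{z,o}\ell_{zo}\operatorname{Tr}(\Omega_{zo}\sigma)=2T\sqrt{2K/d}.$$
The last sum equals $T$ because it is the expected total increase in depth along the random chain of entries.

For $\beta$, observe that
$$\langle c,\tau_v^\Delta(Y)\rangle=\operatorname{Tr}\big[(J_v(P\otimes I)\otimes c)^\dagger\,Y\Sigma_\sigma\big].$$
As $P$ ranges over the Paulis and $c$ over an orthonormal basis, the maps $J_v(P\otimes I)\otimes c$ are orthonormal for $\|\cdot\|_\sigma$. Bessel's inequality gives
$$\mathbb E\|\tau_v^\Delta(Y)\|^2\le\frac{\operatorname{Tr}(Y\Sigma_\sigma Y^\dagger)}{d^2-1}$$
for every fixed $Y$.

In the definition of $\beta$, replace $\sqrt\rho$ by $\sqrt{2\sigma}$, which can only increase it. The runs involved no longer depend on $P$, and their total squared $\sigma$-seminorm at each depth is at most two. So $\mathbb E\beta^2=O(T^2/d^2)$.

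The average distinguishing advantage is therefore $O(T\sqrt{K/d}+T^2/d+d^{-1/4})$. It must be at least $1/3$, which gives $T=\Omega(\sqrt{d/K})$. ∎

### 7.2 Purity testing

**Theorem 8.** *Let $m\ge4n$. A $k$-ancilla protocol for Problem 3 needs $\Omega(2^{(n-k)/6})$ queries.*

*Proof.* Suppose $T\le(d/K)^{1/6}$, so that $T^2\eta=O(d^{-1/2})$. Let $\rho=\alpha\alpha^\dagger$ with $\alpha$ Haar-random, and let $f$ indicate acceptance. We average Lemma 8 over $\alpha$. Since $\mathbb E\Delta=0$, we have $\mathbb E\mathcal E_0=0$.

Fix $z$ and $s$. Write $C=C_{zs}$, and define $\alpha'$ from $C$ as in Lemma 1. Then $\mathbb E[C\Delta\mid\alpha']=0$.

*The term $\mathcal E_1$.* Let $\mathbf C$ and $\mathbf N(\alpha)$ be the block columns of the $C_{zs'}$ and $N_{s's}$, over $s'\succeq s$ at depth $t'$. The pair $(z,s)$ contributes $\operatorname{Tr}[\mathbf C^\dagger\mathbf N(\alpha)C\Delta]$ to $\mathcal E_1^{tt'}$. By Lemma 6,
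$$\mathbf N(\alpha)=(\alpha\otimes I)^\dagger\,\mathbf W'^\dagger\Big(\bigoplus_{o\succ s}F_o^{\alpha\alpha^\dagger}\Big)\mathbf W\,(\alpha\otimes I)$$
for isometries $\mathbf W,\mathbf W'$ that do not depend on $\alpha$. Hence (3) and Lemma 4 give
$$\|\mathbf N(\alpha)-\mathbf N(\alpha')\|=O(T\|\alpha-\alpha'\|+\eta).$$

With $\mathbf N(\alpha')$ in place of $\mathbf N(\alpha)$, the contribution has mean zero. By Hölder's inequality and Lemma 1, this replacement costs at most
$$\mathbb E\Big[\|\mathbf N(\alpha)-\mathbf N(\alpha')\|\Big(\|\mathbf C\alpha\|\|C\alpha\|+\frac{\|\mathbf C\|_F\|C\|_F}d\Big)\Big]=O\big(T\sqrt{K/d}+\eta\big)\frac{\|\mathbf C\|_F\|C\|_F}d.$$
Cauchy–Schwarz and Lemma 7(a) give $\sum_{z,s}\|\mathbf C\|_F\|C\|_F/d\le2$. By (9),
$$|\mathbb E\mathcal E_1|=O\big(T^3\sqrt{K/d}+T^2\eta\big).$$

*The term $\beta$.* The map $\mathbf R(\alpha)=\operatorname{Tr}_A[\mathbf H_s((\alpha\alpha^\dagger-I/d)\otimes I)]$ is $2$-Lipschitz in operator norm. Apply the variance bound of Lemma 1 to each coordinate. For every fixed $a$,
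$$\mathbb E\|\mathbf R(\alpha)a\|^2\le\|\mathbf H_s(I\otimes a)\|_F^2/d^2\le\|a\|^2/d.$$
Now replace $\mathbf R(\alpha)$ by $\mathbf R(\alpha')$, use the independence of $\alpha'$ and $C\alpha$, and change back:
$$\mathbb E\|\mathbf R(\alpha)C\alpha\|^2\le\frac4d\,\mathbb E\|\mathbf R(\alpha)C\|_F^2+O\Big(\frac Kd\Big)\frac{\|C\|_F^2}d=O\Big(\frac Kd\Big)\frac{\|C\|_F^2}d.$$
Lemma 7(a) gives $\mathbb E\gamma_{tt'}=O(K/d)$. By (10), $\mathbb E\beta^2=O(T^4K/d)$.

The distinguishing advantage is therefore $O(T^3\sqrt{K/d}+d^{-1/2})$. It must be at least $1/3$, which gives $T=\Omega((d/K)^{1/6})$. ∎
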